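# Optimal Equilibrium Guarantees for Mean Field Correlated Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Imitation Learning (IL) in Mean Field Games (MFGs) in which a mediator sends private recommendations. Zhao et al. showed that matching the occupancy measure of an Adaptive Mean Field Correlated Equilibrium (AMFCE) to Jensen–Shannon error $\epsilon$ limits the gain of any fixed action sequence to $O(T^{3/2}\sqrt\epsilon)$, provided the true correlation device is used. Their bound does not cover agents who react to their recommendations, and such an agent can gain $T-1$ even when $\epsilon=0$. We obtain guarantees against all deviations, with a learned device, no coverage assumption and no expert queries, and we prove that they are optimal up to universal constants. A mediator that can detect disobedience attains the rate $T^{3/2}\sqrt\epsilon$. For a mediator that cannot, which is the case in the AMFCE model, the optimal rate for small $\epsilon$ is $(T^2\Lambda N\epsilon)^{1/3}$. Here $N$ counts time–state pairs and $\Lambda=\sum_{t\le T}(1+L_P)^t$, where $L_P$ is the Lipschitz constant of the dynamics. This rate is attained by muting rarely visited states.

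## 1 Introduction

Imitation Learning (IL) builds a policy from demonstrations when the reward is unknown. For large populations, Mean Field Games (MFGs) make this tractable by replacing the other agents with their state distribution. Many such populations are coordinated by a mediator, such as a routing service that observes the weather and advises each driver privately. Zhao et al. [1] model this by the Adaptive Mean Field Correlated Equilibrium (AMFCE), and they recover it by an adversarial method, Mean Field Correlated Imitation Learning (MFCIL).

Their main result [1, Theorem 5.7] states that, at matching error $\epsilon$, no fixed action sequence improves on the recovered policy by more than

$$2\,(2L_R+r_{\max}+\gamma TL_Pr_{\max})\sqrt{2\epsilon T}.\tag{1}$$

This guarantee has two limitations. It uses the expert's correlation device, although MFCIL learns its own. More importantly, a correlated equilibrium must withstand agents who read a recommendation and then act differently. A recommendation carries information about the hidden signal, and a learned policy may reveal more than the expert does. Occupancy matching barely penalizes such a leak at a rare state, while a strategic agent can go there on purpose.

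We determine how much protection against these agents occupancy matching can provide. We make the following contributions.

- We generalize (1) to history-dependent deviations and a learned device (Theorem 5.3). In the setting of (1), our bound is independent of $T$ for every $\gamma<1$, and its leading term is smaller by a factor $\sqrt3$ for $\gamma=1$.
- We give two ways to deploy the recovered policy so that every deviation has a small gain. One stops advising an agent who has disobeyed (Corollary 5.4). The other mutes rare states and stays within the policy class of [1] (Theorem 5.5).
- We prove matching lower bounds in the error, the horizon, the number of states and the Lipschitz constant of the dynamics (Theorem 6.1). Without monitoring of actions, the optimal rate in the number $n$ of demonstrations is $n^{-1/3}$, and population-dependent dynamics can require exponentially many demonstrations (Corollary 6.2).

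**Table 1.** Guarantees for small $\epsilon$, with $\gamma=L_R=r_{\max}=1$ and $L_P\le1$.

| Result | Deviations covered | Device | Gain |
|---|---|---|---|
| [1] | ignoring recommendations | true | $O\big((\sqrt T+L_PT^{3/2})\sqrt\epsilon\big)$ |
| This paper, actions monitored | all | learned | $\Theta\big((T+L_PT^{3/2})\sqrt\epsilon\big)$ |
| This paper, actions not monitored | all | learned | $\Theta\big((T^2\Lambda N\epsilon)^{1/3}\big)$ |

## 2 Related work

**Multi-agent Imitation Learning.** Ramponi et al. [2] bound the exploitability of a policy that imitates a mean field Nash equilibrium. With population-dependent dynamics, their bound is exponential in the horizon for behavioral cloning and quadratic when the learner matches occupancies under its own population. Lambrecht and Laurière [3] extend both bounds to common noise. Neither model has private recommendations. Our flow perturbation estimates follow [1, 2].

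In Markov games, Tang et al. [4] show that exact occupancy matching can leave regret linear in the horizon, and they restore guarantees through coverage or expert queries. Freihaut et al. [5] prove that non-interactive learners cannot avoid a concentrability coefficient; see also [6]. Example 4.3 and Definition 5.2 are mean field counterparts of these ideas. The conclusion differs because one agent cannot move the population. Only the information it receives matters, and the mediator can withhold that.

**Mean Field Equilibria Concepts.** Correlated equilibria of MFGs were developed in [7, 8]. We use the adaptive version of [1]. Withholding advice after a deviation comes from extensive-form correlated equilibrium [9].

**Comparison of information.** Our lower bound exploits two nearby recommendation rules with no useful common garbling in the sense of Blackwell [10]. This is related to the fact that the Blackwell order is not a lattice [11]. Our upper bounds use the subadditivity of the Hellinger distance [12, 13], a distance whose value for IL was shown in [14]. Discarding states of low occupancy is familiar from offline reinforcement learning [15].

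## 3 Preliminaries

### 3.1 Adaptive mean field correlated equilibrium

Time runs over $t=0,\dots,T$, the discount factor is $\gamma\in(0,1]$, and $H=\sum_{t=0}^T\gamma^t$. The state sets $\mathcal S_t$, action sets $\mathcal A_t$ and signal set $\mathcal Z$ are finite. We write $N=\sum_t|\mathcal S_t|$. The game has an initial distribution $\mu_0$, transition kernels $P_t(\cdot|s,a,\mu)$ and rewards $r_t(s,a,\mu)$. Time dependence can be removed by including $t$ in the state.

A *profile* $(\pi,\rho)$ consists of a policy $\pi_t(a|s,z)$ and a correlation device $\rho_t\in\mathcal P(\mathcal Z)$. At time $t$, a common signal $z_t\sim\rho_t$ is drawn independently of the past. An agent in state $s$ does not see $z_t$, but receives a private recommendation drawn from $\pi_t(\cdot|s,z_t)$. An obedient population evolves by

$$\mu_{t+1}=\sum_{s,a}\mu_t(s)\,\pi_t(a|s,z_t)\,P_t(\cdot|s,a,\mu_t).$$

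Thus $\mu_t$ is a function of $z_{<t}$. We put $m_t(s)=\mathbb E\,\mu_t(s)$.

Let $J(\pi,\rho)$ be the expected discounted return of an obedient agent. Let $Q_t(s,a,\mu,z)$ be the expected return from time $t$ of an agent who plays $a$ and obeys afterwards, given $(s_t,\mu_t,z_t)=(s,\mu,z)$.

**Definition 3.1 (AMFCE [1]).** A profile is an AMFCE if, for every $t$, every $s$, every realizable $\mu_t$ and every map $u:\mathcal A_t\to\mathcal A_t$,

$$\mathbb E_{z\sim\rho_t,\ a\sim\pi_t(\cdot|s,z)}\big[Q_t(s,u(a),\mu_t,z)-Q_t(s,a,\mu_t,z)\big]\le0 .$$

### 3.2 Imitation learning

The *occupancy measure* $\eta_t$ is the law of $(z_{0:t},s_t,a_t)$ for an obedient agent. A superscript $E$ marks the expert's quantities. The Jensen–Shannon divergence is

$$\mathrm{JS}(p,q)=\tfrac12\mathrm{KL}\big(p\,\|\,\tfrac{p+q}2\big)+\tfrac12\mathrm{KL}\big(q\,\|\,\tfrac{p+q}2\big).$$

The MFCIL discriminator sees a state, an action and an encoding of $z_{0:t}$. The proof of (1) treats this encoding as lossless and uses the training guarantee in the form $\sum_t\gamma^t\mathrm{JS}(\eta_t,\eta^E_t)\le\epsilon$. We work with that form.

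## 4 Problem formulation

In this section we define the correlated gap, compare it with the quantity bounded in (1), and specify the mediators a learner may deploy.

### 4.1 The correlated gap

A *deviation* $\varphi$ is a possibly randomized strategy of one agent in an obedient population. It may depend on the past signals $z_{<t}$ and on the agent's states, past actions and recommendations so far. Its expected return is $J(\varphi;\pi,\rho)$.

**Definition 4.1 (Correlated gap).** $\mathcal G(\pi,\rho)=\sup_\varphi J(\varphi;\pi,\rho)-J(\pi,\rho)$.

**Proposition 4.2.** *Every AMFCE has correlated gap zero.*

Appendix A.1 contains the proof.

### 4.2 Difference between the correlated gap and the CIP

The quantity in (1), called the CIP in [1], is the gain of a deviation that plays a fixed action sequence. It can vanish far from equilibrium.

**Example 4.3.** Let $\gamma=1$ and $T\ge2$. Actions and signals take values $\pm1$, and signals are uniform. At time $0$, action $+1$ leads to a *hub* and action $-1$ to a *side* state. At time $1$, the agent enters an absorbing state that records its location and action. The only nonzero reward is

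$$r\big((\text{side},b),\mu\big)=b\,\big[\mu(\text{hub},+1)-\mu(\text{hub},-1)\big].$$

The expert sends everyone to the hub, recommends $z_1$ there, and recommends $+1$ at the side state. This is an AMFCE. Let $\pi$ be the same policy, except that it recommends $z_1$ at the side state too. Then $\epsilon=0$ and every CIP is zero. An agent who moves to the side state and then obeys gains $T-1$.

So nonpositive CIP does not imply the AMFCE property, and neither does $\epsilon=0$. This corrects one direction of [1, Proposition 5.2] and the remark after [1, Theorem 5.7]. It does not contradict (1) itself.

### 4.3 General mediators

A general *mediator* draws its signals from an arbitrary joint law on a finite set. It draws an agent's recommendation at time $t$ from a kernel that depends on $z_{0:t}$ and on that agent's record.

The mediator is *unmonitored* if the record contains only the agent's states and earlier recommendations. It is *monitored* if the record also contains the actions played. Every profile is an unmonitored mediator. In all cases, $\mu_t$ is the law of an obedient agent's state given the signals, and $\mathcal G$ is defined as above.

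## 5 Imitation learning with a small correlated gap

In this section we first bound the gain of a single deviation, and then use that bound to control the correlated gap. Our hypothesis is that of [1], except that $\rho$ may differ from $\rho^E$.

**Assumption 5.1.** The rewards satisfy $|r_t|\le r_{\max}$. The rewards and kernels are Lipschitz in $\mu$ for the $\ell_1$ norm, with constants $L_R$ and $L_P$. The expert $(\pi^E,\rho^E)$ is an AMFCE, and the recovered profile $(\pi,\rho)$ satisfies

$$\sum_{t=0}^T\gamma^t\,\mathrm{JS}(\eta_t,\eta_t^E)\le\epsilon .$$

We keep track of where a deviation uses advice. Before $z_t$ is drawn, we let it choose $\ell_t\in\{0,1\}$. It sees the recommendation of time $t$ only if $\ell_t=1$.

**Definition 5.2 (Reading coefficient).** $C(\varphi)$ is the least $C\ge0$ such that

$$\Pr(s_t=s,\ \ell_t=1)\le C\,m_t(s)\qquad\text{for all }t,s,$$

when $\varphi$ plays against $(\pi,\rho)$. It is infinite if no such $C$ exists.

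Put $\kappa=1$ if $\rho=\rho^E$, and $\kappa=2$ otherwise. Define

$$B_t=2L_R+\kappa r_{\max}+L_Pr_{\max}\sum_{k=t+1}^T\gamma^{k-t},\qquad B=\Big(\sum_{t=0}^T\gamma^tB_t^2\Big)^{1/2}.$$

**Theorem 5.3.** *Under Assumption 5.1, every deviation with $C(\varphi)<\infty$ satisfies*

$$J(\varphi;\pi,\rho)-J(\pi,\rho)\le\Big(B+6r_{\max}H\sqrt{C(\varphi)}\Big)\sqrt{8\epsilon}.$$

The proof is in Appendix A.3.

A deviation that ignores recommendations has $C(\varphi)=0$. For $\rho=\rho^E$ we have $B\le(2L_R+r_{\max}+\gamma TL_Pr_{\max})\sqrt{T+1}$. This recovers (1), whose proof counts the $T+1$ stages as $T$. For $\gamma=1$, the leading term of $B$ is $L_Pr_{\max}T^{3/2}/\sqrt3$. For $\gamma<1$, whatever the horizon,

$$B\le\Big(2L_R+\kappa r_{\max}+\frac{\gamma L_Pr_{\max}}{1-\gamma}\Big)(1-\gamma)^{-1/2}.$$

The same bounds apply to the imitation gap of [1, Corollary 5.8], with the maximum taken over policies that do not see the current signal.

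A mediator can force the reading coefficient to be small. Fix a default action in each $\mathcal A_t$. The *cut-off mediator* follows $(\pi,\rho)$, but recommends only default actions to an agent who has disobeyed.

**Corollary 5.4.** *Under Assumption 5.1, the cut-off mediator satisfies*

$$\mathcal G\le(B+6r_{\max}H)\sqrt{8\epsilon}.$$

The proof is in Appendix A.4. The cut-off mediator is monitored, so it lies outside the policy class of [1]. The following procedure returns an ordinary profile, and it uses neither the reward nor further expert data.

> **Algorithm 1: MFCIL with muting**
>
> **Require:** a recovered profile $(\pi,\rho)$ and a budget $\beta>0$.
>
> 1. Compute the state occupancies $m_t$ of $(\pi,\rho)$.
> 2. Set $U_t=\{s: m_t(s)<\beta/N\}$.
> 3. Let $\tilde\pi_t$ recommend the default action on $U_t$ and agree with $\pi_t$ elsewhere.
>
> **Return** $(\tilde\pi,\rho)$.

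Muting changes the behavior of a few agents, and the dynamics can amplify that change. We measure the amplification by

$$\Psi(\beta)=\sum_{t=0}^T\gamma^t\min\{1,\ \beta(1+L_P)^t\}.$$

**Theorem 5.5.** *Under Assumption 5.1, for every $\beta>0$,*

$$\mathcal G(\tilde\pi,\rho)\le B\sqrt{8\epsilon}+6r_{\max}H\sqrt{8N\epsilon/\beta}+4(L_R+r_{\max})\Psi(\beta).$$

The proof is in Appendix A.5. None of these bounds depends on the number of actions, the number of signals or the expert's coverage.

## 6 Lower bounds

### 6.1 Optimal rates

In this section, $\gamma=L_R=r_{\max}=1$, $L_P=L\in[0,1]$ and $T\ge2$, so $H=T+1$. The symbols $\asymp$, $\lesssim$ and $\gtrsim$ hide universal constants.

Consider a learner that knows the dynamics, the recovered profile and $\epsilon$. The best guarantee available to it is

$$\mathcal G^*(\epsilon)=\sup_{\text{dynamics},\ (\pi,\rho)}\ \ \inf_{\text{mediator}}\ \ \sup_{r,\ (\pi^E,\rho^E)}\ \mathcal G .$$

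The dynamics have at most $N$ time–state pairs and arbitrary finite action sets. The inner supremum is over rewards and experts satisfying Assumption 5.1. We write $\mathcal G^*_{\rm mon}$ or $\mathcal G^*_{\rm unm}$ according to whether the mediators are monitored or unmonitored.

**Theorem 6.1.** *There is a universal constant $C_0$ such that, for all $N\ge C_0T\log T$ and $0<\epsilon\le1$,*

$$\mathcal G^*_{\rm mon}(\epsilon)\asymp\min\big\{H,\ (H+LH^{3/2})\sqrt\epsilon\big\},$$

$$\mathcal G^*_{\rm unm}(\epsilon)\asymp\Gamma(\epsilon):=\inf_{\beta>0}\Big\{\Psi(\beta)+H\sqrt{N\epsilon/\beta}\Big\}.$$

*The cut-off mediator and Algorithm 1 attain these rates. With $\Lambda=\sum_{t=0}^T(1+L)^t$, the function $\Gamma$ has the following properties.*

1. *For all sufficiently small $\epsilon$, $\ \Gamma(\epsilon)\asymp(H^2\Lambda N\epsilon)^{1/3}$.*
2. *If $L=0$, then $\Gamma(\epsilon)\asymp H\min\{1,(N\epsilon)^{1/3}\}$ for all $\epsilon$.*
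3. *If $N\epsilon\ge(1+L)^{-T/2}$, then $\Gamma(\epsilon)\ge H/2$.*

The proof is in Appendices A.6 and A.7.

A *demonstration* is one expert trajectory $(z_t,s_t,a_t)_{t\le T}$. The same obstruction applies to every method that learns from demonstrations.

**Corollary 6.2.** *Suppose the dynamics are known and the learner has $n$ independent demonstrations.*

1. *If the expert lies in a known finite class $\Pi$ of profiles, then maximum likelihood followed by Algorithm 1 achieves $\mathcal G\lesssim\Gamma\big(2H\log(|\Pi|/\delta)/n\big)$ with probability at least $1-\delta$.*
2. *If $N\ge C_0T\log T$, there are dynamics and a class with $|\Pi|\le N+1$ for which every learner that outputs an unmonitored mediator has $\mathbb E\,\mathcal G\gtrsim\Gamma(1/n)$, for some admissible reward and some AMFCE expert in $\Pi$.*

The proof is in Appendix A.8.

### 6.2 Analysis

The cube root comes from a choice between two errors. If rare states of total mass $\beta$ keep their advice, one of them can leak information worth $H\sqrt{N\epsilon/\beta}$. Removing the leak changes the population, at a cost of order $\Psi(\beta)$. The lower bound shows that no other signal space or use of memory avoids this choice.

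For fixed $L>0$, property 3 rules out every unmonitored guarantee of the form $\mathrm{poly}(T,N)\,\epsilon^a$ with $a>0$. The polynomial horizon dependence of [1] therefore extends to all deviations when actions are monitored, and cannot extend in general when they are not.

## 7 Conclusion

We extended the guarantee of MFCIL to all deviations and to a learned correlation device, and we determined the optimal rates with and without monitoring. As in [1], Theorems 5.3 and 5.5 take the training error as given. Our lower bounds concern undiscounted games with $L_P\le1$ and $N\gtrsim T\log T$. The two sample bounds agree in their dependence on $n$, but their arguments differ by a factor of order $H\log(|\Pi|/\delta)$, which we leave open.

## A Proof

### A.1 Proof of Proposition 4.2

Let $V_t(s,\mu)=\mathbb E_{z\sim\rho_t,\,a\sim\pi_t(\cdot|s,z)}Q_t(s,a,\mu,z)$ and $V_{T+1}=0$. Fix a deviation. Condition on its internal randomness and on its history before $z_t$ is drawn. Its action $a_t$ is then a fixed function of the current recommendation, and $z_t$ still has law $\rho_t$. Definition 3.1 gives

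$$\mathbb E\big[r_t+\gamma V_{t+1}(s_{t+1},\mu_{t+1})\big]=\mathbb E\,Q_t(s_t,a_t,\mu_t,z_t)\le\mathbb E\,V_t(s_t,\mu_t).$$

Multiplying by $\gamma^t$ and summing yields $J(\varphi;\pi,\rho)\le J(\pi,\rho)$. Obedience attains equality. ∎

### A.2 Auxiliary lemmas

Write $\mathrm{Hel}^2(p,q)=\sum(\sqrt p-\sqrt q)^2$ and $\mathrm{Tri}(p,q)=\sum(p-q)^2/(p+q)$. Part (a) of the next lemma is classical [16].

**Lemma A.1.** *Let $p(x,y)=p(x)p_x(y)$ and $q(x,y)=q(x)q_x(y)$ be distributions on a finite set, and let $\mathrm{JS}$, $\mathrm{Tri}$, $\mathrm{Hel}^2$ denote their divergences. Then:*

*(a) $\mathrm{Hel}^2\le\mathrm{Tri}\le4\,\mathrm{JS}\le2\,\mathrm{Tri}\le4\,\mathrm{Hel}^2$, and $\|p-q\|_1\le\sqrt{8\,\mathrm{JS}}$.*

*(b) $\sum_xp(x)\,\mathrm{Hel}^2(p_x,q_x)\le8\,\mathrm{JS}$.*

*(c) $\sum_x\min\{p(x),q(x)\}\,\|p_x-q_x\|_1\le\sqrt{8\,\mathrm{JS}}$.*

*Proof.* (a) With $v=(p-q)/(p+q)$,

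$$4\,\mathrm{JS}=\sum(p+q)\big[(1+v)\log(1+v)+(1-v)\log(1-v)\big].$$

The bracket equals $\sum_{k\ge1}v^{2k}/(k(2k-1))$, so it lies between $v^2$ and $2v^2$. Also $p+q\le(\sqrt p+\sqrt q)^2\le2(p+q)$. These facts give the chain of inequalities. Cauchy–Schwarz gives $\|p-q\|_1^2\le2\,\mathrm{Tri}$.

(b) Let $A_x=\sum_y\sqrt{p_x(y)q_x(y)}\in[0,1]$. The contribution of $x$ to $\mathrm{Hel}^2$ is

$$p(x)+q(x)-2\sqrt{p(x)q(x)}\,A_x\ \ge\ p(x)(1-A_x^2)\ \ge\ \tfrac12\,p(x)\,\mathrm{Hel}^2(p_x,q_x).$$

Sum over $x$ and use (a).

(c) Let $w=(p+q)/2$. The chain rule for KL divergence and Pinsker's inequality give

$$\mathrm{JS}\ge\frac14\sum_x\Big[p(x)\|p_x-w_x\|_1^2+q(x)\|q_x-w_x\|_1^2\Big]\ge\frac18\sum_x\min\{p(x),q(x)\}\|p_x-q_x\|_1^2 .$$

Cauchy–Schwarz completes the proof. ∎

The next lemma is a form of Hellinger subadditivity [12, 13]. We include a direct proof.

**Lemma A.2.** *Let $\mathbb P$ and $\mathbb Q$ be laws of a finite sequence, generated by history-dependent kernels $p_i$ and $q_i$. If $D=\mathbb E_{\mathbb P}\sum_i\mathrm{Hel}^2(p_i,q_i)$, then $\|\mathbb P-\mathbb Q\|_1\le6\sqrt D$.*

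*Proof.* Fix an event $E$. Let $f_i\in[0,1]$ be the probability of $E$ when the first $i$ terms are given and the rest are drawn from the kernels $q$. Let $F(x)=x+\lambda x(1-x)$ with $0<\lambda\le1$.

At a fixed history of length $i-1$, put $g=f_i-f_{i-1}$, $v=\sum p_ig^2$ and $d^2=\mathrm{Hel}^2(p_i,q_i)$. We have $\sum q_ig=0$ and $|g|\le1$. The identity

$$p_i-q_i=2\sqrt{p_i}\,(\sqrt{p_i}-\sqrt{q_i})-(\sqrt{p_i}-\sqrt{q_i})^2$$

therefore gives $|\sum p_ig|\le2d\sqrt v+d^2$. Since $F$ is quadratic and $|F'|\le1+\lambda$ on $[0,1]$,

$$\sum p_i\,F(f_i)-F(f_{i-1})\le(1+\lambda)(2d\sqrt v+d^2)-\lambda v\le(\lambda^{-1}+3+2\lambda)\,d^2 .$$

Taking expectations under $\mathbb P$ and summing over $i$ yields

$$\mathbb P(E)-\mathbb Q(E)\le\lambda/4+(\lambda^{-1}+3+2\lambda)D.$$

If $0<\sqrt D\le1/3$, the choice $\lambda=2\sqrt D$ bounds this by $\sqrt D+3D+4D^{3/2}\le3\sqrt D$. The bound $3\sqrt D$ is trivial for larger $D$, and it follows for $D=0$ by letting $\lambda\to0$. Maximizing over $E$ proves the claim. ∎

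**Lemma A.3.** *Fix the signals, a recommendation policy and a deviation. Run the agent against two flows $\mu$ and $\mu'$, and let $e_t=\|\mu_t-\mu_t'\|_1$. Its expected rewards at time $k$ differ by at most*

$$L_Re_k+r_{\max}\min\Big\{2,\ L_P\sum_{t<k}e_t\Big\}.$$

*Proof.* The two processes differ only in their transition kernels, which at time $t$ are within $L_Pe_t$ in $\ell_1$. Replacing the kernels one at a time shows that the laws of $(s_k,a_k)$ are within $\min\{2,L_P\sum_{t<k}e_t\}$. The reward functions at time $k$ differ by at most $L_Re_k$. ∎

### A.3 Proof of Theorem 5.3

Let $\delta_t=\sqrt{8\,\mathrm{JS}(\eta_t,\eta_t^E)}$, so that $\sum_t\gamma^t\delta_t^2\le8\epsilon$. We compare three returns of $\varphi$:

- $W_1=J(\varphi;\pi,\rho)$.
- $W_2$ uses the device $\rho$ and the learner's flow $\mu$, but draws the deviator's recommendations from $\pi^E$.
- $W_3=J(\varphi;\pi^E,\rho^E)$.

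Proposition 4.2 gives $W_3\le J(\pi^E,\rho^E)$.

**Step 1: changing the recommendations.** Record each unread recommendation as a blank. The processes behind $W_1$ and $W_2$ then differ only in the kernels of recommendations that are read. The signal $z_t$ is independent of $(s_t,\ell_t)$. Hence, in the first process,

$$\mathbb E\big[\ell_t\,\mathrm{Hel}^2\big(\pi_t(\cdot|s_t,z_t),\pi^E_t(\cdot|s_t,z_t)\big)\big]\le C(\varphi)\sum_{s,z}m_t(s)\rho_t(z)\,\mathrm{Hel}^2\big(\pi_t(\cdot|s,z),\pi^E_t(\cdot|s,z)\big).$$

By Lemma A.1(b) with $x=(z_{0:t},s_t)$, the right side is at most $C(\varphi)\delta_t^2$. Apply Lemma A.2 to the process up to each time $k$, and then use Cauchy–Schwarz:

$$\begin{aligned}W_1-W_2&\le6r_{\max}\sqrt{C(\varphi)}\sum_k\gamma^k\Big(\sum_{t\le k}\delta_t^2\Big)^{1/2}\\&\le6r_{\max}\sqrt{C(\varphi)H}\,\Big(\sum_t\delta_t^2\sum_{k\ge t}\gamma^k\Big)^{1/2}\\&\le6r_{\max}H\sqrt{8C(\varphi)\epsilon}.\end{aligned}$$

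The last line uses $\sum_{k\ge t}\gamma^k\le\gamma^tH$.

**Step 2: changing the flow and the device.** For distributions $p,q$ and functions $f,g$ bounded by $r_{\max}$,

$$\Big|\sum pf-\sum qg\Big|\le r_{\max}\|p-q\|_1+\sum\min\{p,q\}\,|f-g|.\tag{2}$$

Let $e_t(z_{<t})=\|\mu_t-\mu_t^E\|_1$. Lemma A.1(c) with $x=z_{<t}$ gives

$$\sum_{z_{<t}}\min\{\rho(z_{<t}),\rho^E(z_{<t})\}\,e_t(z_{<t})\le\delta_t.\tag{3}$$

A sum of minima is at most the minimum of the sums. So (3) also holds when the minimum is taken between the two joint laws of any larger collection of variables. By Lemma A.1(a), the two laws of $z_{0:k}$ are within $(\kappa-1)\delta_k$ in $\ell_1$.

Apply (2) to these two laws, with $f$ and $g$ the conditional expected rewards at time $k$. Lemma A.3 and (3) give

$$W_2-W_3\le\sum_k\gamma^k\Big[\big((\kappa-1)r_{\max}+L_R\big)\delta_k+L_Pr_{\max}\sum_{t<k}\delta_t\Big].$$

**Step 3: the obedient returns.** Apply (2) to $\eta_t$ and $\eta_t^E$, and use Lemma A.1(a) and (3):

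$$J(\pi^E,\rho^E)-J(\pi,\rho)\le\sum_t\gamma^t(r_{\max}+L_R)\delta_t .$$

The bounds of Steps 2 and 3 add up to $\sum_t\gamma^tB_t\delta_t$, which is at most $B\sqrt{8\epsilon}$ by Cauchy–Schwarz. Adding Step 1 proves the theorem. ∎

### A.4 Proof of Corollary 5.4

The cut-off mediator has the same flow and obedient return as $(\pi,\rho)$. Any deviation against it is simulated by a deviation $\varphi'$ against $(\pi,\rho)$ that reads recommendations until its first disobedience and substitutes default actions afterwards.

On the event $\ell_t=1$, all earlier actions were obedient. Each such history is at most as likely under $\varphi'$ as under obedience. Hence $C(\varphi')\le1$, and Theorem 5.3 applies. ∎

### A.5 Proof of Theorem 5.5

Drive the flows $\mu$ of $\pi$ and $\tilde\mu$ of $\tilde\pi$ by the same signals. Let $\bar e_t=\mathbb E\|\tilde\mu_t-\mu_t\|_1$. Let $\alpha_t$ be the expected $\ell_1$ distance between the two population state–action distributions at time $t$. The policies differ only on $U_t$, so

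$$\bar e_t\le\alpha_t\le\bar e_t+2m_t(U_t),\qquad \bar e_{t+1}\le\alpha_t+L_P\bar e_t\le(1+L_P)\alpha_t .$$

Put $\psi_t=\min\{1,\beta(1+L_P)^t\}$. We have $\bar e_0=0$, $\sum_tm_t(U_t)\le\beta$ and $\alpha_t\le2$. Induction therefore gives

$$\bar e_t\le\alpha_t\le2\psi_t,\qquad L_P\sum_{t<k}\bar e_t\le2\beta\big((1+L_P)^k-1\big).\tag{4}$$

In particular,

$$J(\pi,\rho)-J(\tilde\pi,\rho)\le\sum_t\gamma^t(L_R\bar e_t+r_{\max}\alpha_t)\le2(L_R+r_{\max})\Psi(\beta).$$

Now let $\varphi$ be a deviation against $(\tilde\pi,\rho)$. Let $\varphi'$ simulate it, reading recommendations only outside $U_t$ and substituting the default action on $U_t$. Then $J(\varphi;\tilde\pi,\rho)$ is the return of $\varphi'$ with recommendations from $\pi$ and flow $\tilde\mu$. By Lemma A.3, Jensen's inequality and (4),

$$J(\varphi;\tilde\pi,\rho)-J(\varphi';\pi,\rho)\le2(L_R+r_{\max})\Psi(\beta).$$

Finally, $\varphi'$ reads only where $m_t(s)\ge\beta/N$, so $C(\varphi')\le N/\beta$. Add the bound of Theorem 5.3 for $\varphi'$ to the last two displays. ∎

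### A.6 A family of hard games

We use the normalization of Section 6, and assume $N\ge C_0T\log T$ with $C_0$ sufficiently large. An *instance* consists of a reward and an expert.

**Lemma A.4.** *Let $0<\beta\le1/2$ and $0<h\le1/8$, and let $1\le M\le N/2$ be an integer. There are dynamics, a recovered profile $(\pi^0,\rho)$ and a distribution over finitely many instances with the following properties.*

1. *Every instance satisfies Assumption 5.1 with $\rho^E=\rho$ and error $2\beta h^2/M$.*
2. *Every unmonitored mediator has $\mathcal G\gtrsim\min\{\Psi(\beta),Hh\}$ with probability at least $1/64$ over the instance.*
3. *If $M=1$ and $\beta=1/2$, property 2 also holds for monitored mediators.*

*Proof.* Let $\mathrm{clip}$ denote projection onto $[-1,1]$.

**Step 1: states and actions.** Let $n_0=\lceil8\log N\rceil$. Choose words $\chi^1,\dots,\chi^M\in\{0,1\}^{n_0}$ at pairwise Hamming distance at least $n_0/4$. The greedy Gilbert–Varshamov construction provides them, because Hoeffding's inequality shows that a ball of radius $n_0/4$ contains at most a fraction $e^{-n_0/8}\le1/N$ of all words.

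At time $0$ there is one state, with actions $0,\dots,M$. Action $i\ge1$ leads to side state $i$. Action $0$ leads to each side state with probability $\beta/M$, and otherwise to the hub.

At time $1$ the actions are $a=(a_1,a_2,a_3)\in\{\pm1\}^2\times\{-1,0,1\}$. From time $2$ on there is a single action, and a state consists of a permanent *tag* and a *register* in $\{1,2,3\}\times\{\pm1\}$. They are initialized as follows.

- A hub agent who plays $a$ receives the hub tag $a$ and a uniform register.
- An agent who plays $a$ at side state $i$ receives the side tag $(b,k,\chi^i_k)$. Here $b=a_3$ is its *bet*, and $k$ is uniform in $\{1,\dots,n_0\}$. Independently, its register is $(1,a_1)$, $(2,a_2)$ or $(3,+1)$, each with probability $1/3$.

There are $2+M+6(T-1)(12+6n_0)$ time–state pairs. This is at most $N$ when $C_0$ is large enough.

**Step 2: amplifying dynamics.** Set $w_2=2\beta$ and $w_{t+1}=w_t\big(1+L(1-w_t)\big)$. Since $1-w_{t+1}=(1-w_t)(1-Lw_t)$, every $w_t$ lies in $(0,1]$. For $t\ge2$ and $j=1,2,3$, define

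$$x_j(\mu)=\mathrm{clip}\Big(2\sum_a\mu(\text{hub tag }a)\,a_j\Big),$$

$$u_j(\mu)=3\big[\mu(\text{register }(j,+1))-\mu(\text{register }(j,-1))\big],\qquad y_{t,j}(\mu)=\mathrm{clip}\big(u_j(\mu)/w_t\big).$$

Each $x_j$ is $2$-Lipschitz, and $\sum_j|u_j(\mu)-u_j(\mu')|\le3\|\mu-\mu'\|_1$.

At time $t\ge2$, the register is kept with probability $1-Lw_t$. Otherwise it is redrawn, taking the value $(j,\pm1)$ with probability $(1\pm y_{t,j}(\mu))/6$. The kernels at $\mu$ and $\mu'$ differ in $\ell_1$ by

$$\frac{Lw_t}3\sum_j|y_{t,j}(\mu)-y_{t,j}(\mu')|\le L\|\mu-\mu'\|_1 ,$$

so the dynamics are $L$-Lipschitz.

Along any flow,

$$u_j(\mu_{t+1})=(1-Lw_t)\,u_j(\mu_t)+Lw_t\,y_{t,j}(\mu_t).$$

If $|u_j(\mu_t)|\le w_t$, this equals $w_{t+1}y_{t,j}(\mu_t)$. Otherwise it has the sign of $u_j(\mu_t)$ and absolute value at least $w_{t+1}$. Thus $y_{t,j}(\mu_t)$ is constant for $t\ge2$, as is $x_j(\mu_t)$. We write these values as $y_j$ and $x_j$.

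If $w_2<1$, the odds $w_t/(1-w_t)$ are multiplied at each step by $1+L/(1-Lw_t)\ge1+L$. Therefore

$$w_t\ge\tfrac12\min\{1,2\beta(1+L)^{t-2}\}\ge\tfrac14\min\{1,\beta(1+L)^t\}.$$

This also holds if $w_2=1$. The terms of $\Psi$ are nondecreasing and $T\ge2$, so

$$\sum_{t=2}^Tw_t\ge\Psi(\beta)/12.\tag{5}$$

**Step 3: experts.** Signals are uniform on $\{\pm1\}^3$, and only $z_1=(\zeta_1,\zeta_2,\zeta_3)$ is used. Every expert recommends $0$ at time $0$ and $\zeta$ at the hub. At a side state it recommends $a_3=0$ and draws $(a_1,a_2)$ from a kernel of the form

$$K_\theta(a_1,a_2|\zeta)=\tfrac34\,\mathbf 1\{(a_1,a_2)=(\zeta_1,\zeta_2)\}+\tfrac1{16}+\tfrac\theta4\,a_1a_2\zeta_3 .$$

For $|\theta|\le1/8$, all entries are at least $1/32$. The marginal law of $(a_1,a_2)$ is uniform, and

$$\mathbb E[a_j|\zeta]=\tfrac34\zeta_j\ \ (j=1,2),\qquad\mathbb E[\zeta_1\zeta_2|a]=\tfrac34a_1a_2,\qquad\mathbb E[\zeta_3|a]=\theta a_1a_2.\tag{6}$$

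The policy $\pi^0$ uses $K_0$ at every side state. For $\theta=\pm h$, the policy $\pi^{i,\theta}$ uses $K_\theta$ at side state $i$ and $K_0$ at the others.

The law of the register depends only on the separate laws of $a_1$ and $a_2$. By (6), all these policies therefore have the same flow for each $\zeta$. On this flow,

$$x=\zeta,\qquad y=\big(\tfrac38\zeta_1,\ \tfrac38\zeta_2,\ \tfrac12\big).\tag{7}$$

The occupancy measures of $\pi^0$ and $\pi^{i,\theta}$ differ only at time $1$, where

$$\mathrm{Tri}\le\frac\beta M\cdot4\cdot\frac{(h/4)^2}{1/16}=\frac{4\beta h^2}M.$$

By Lemma A.1(a), the matching error is at most $2\beta h^2/M$.

**Step 4: rewards.** Rewards are zero except at times $t\ge2$ in states with a side tag $(b,k,\xi)$. There are two kinds of instance, each with a sign $\sigma=\pm1$.

In an *audit instance*, the expert is $\pi^0$ and

$$r_t=\tfrac17\,\sigma b\,w_td_t(\mu),\qquad d_t=\big(\tfrac34-x_1y_{t,1}-x_2y_{t,2}\big)_++\big(y_{t,3}-\tfrac12\big)_+ .$$

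The function $w_td_t$ is bounded by $7$. It is also $7$-Lipschitz: $x_1$ and $x_2$ contribute at most $4$, and the functions $w_ty_{t,j}$ together contribute at most $3$. By (7), the reward vanishes on the expert flow, so $\pi^0$ is an AMFCE.

In a *betting instance* $(i,\theta,\sigma)$, the expert is $\pi^{i,\theta}$ and

$$r_t=\sigma b\,g_\theta(\mu)-\tfrac12|b|\,\mathbf 1\{\xi\ne\chi^i_k\},\qquad g_\theta=\tfrac1{10}\big(x_3-\tfrac{4\theta}3x_1x_2\big).$$

Here $|g_\theta|\le7/60$, and the reward is bounded by $1$ and $1$-Lipschitz. We call the second term the *fee*. To see that the expert is an AMFCE, note that obedience has value zero from every state at times $0$ and $1$. Only a nonzero bet at a side state can change this value.

- At side state $i$ there is no fee. By (6) and (7), $\mathbb E[g_\theta|a]=0$ for every recommendation $a$.
- At any other side state, the expected fee per step is at least $1/8>7/60$.

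No swap is profitable, which proves property 1.

Choose the kind of instance by a fair coin, and then its parameters uniformly. For a fixed mediator, the obedient return is $\sigma A-A'$, where $A$ and $A'\ge0$ do not depend on $\sigma$. Consequently,

$$\text{for each choice of the other parameters, one sign }\sigma\text{ makes the obedient return}\le0.\tag{8}$$

**Step 5: a constraint on every mediator.** Fix any mediator and condition on its signals $z=(z_0,z_1)$. Let $q$ be the fraction of agents recommended a nonzero action at time $0$. Let $\nu_i$ be the law of the recommendation at side state $i$ for an agent who was recommended $0$ and played $0$. Define

$$p_i(z)=(1-q)\,x_1x_2\,\mathbb E_{\nu_i}[a_1a_2]\in[-1,1],\qquad\bar p(z)=\frac1M\sum_ip_i(z).$$

Let $d(z)$ be the common value of $d_t(\mu_t)$ for $t\ge2$. We claim that

$$\bar p(z)\ge\tfrac12-8d(z).\tag{9}$$

If $y_3=1$, then $d\ge1/2$ and (9) is trivial. Suppose that $y_3<1$. At time $2$, $u_3=(1-q)\beta+q$ is the mass that passed through the side states. Thus $|u_j|\le u_3<2\beta$ and $u_j=2\beta y_j$ for all $j$. Moreover,

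$$q=\frac{u_3-\beta}{1-\beta}\le2\beta(2y_3-1),\qquad\Big|u_j-\frac{(1-q)\beta}M\sum_i\mathbb E_{\nu_i}[a_j]\Big|\le q\quad(j=1,2).$$

Since $(1-a_1x_1)(1-a_2x_2)\ge0$, we have $a_1a_2x_1x_2\ge a_1x_1+a_2x_2-1$. Averaging gives $\beta\bar p\ge x_1u_1+x_2u_2-2q-\beta$. Hence

$$\bar p\ge\tfrac12-2\big(\tfrac34-x_1y_1-x_2y_2\big)-8\big(y_3-\tfrac12\big)\ge\tfrac12-8d,$$

which proves (9).

**Step 6: profitable deviations.** Suppose first that $\mathbb E\,d\ge1/32$. In an audit instance, an agent can move to side state $1$ and bet $b=\sigma$. By (5), it earns

$$\frac17\,\mathbb E[d]\sum_{t=2}^Tw_t\ge\frac{\Psi(\beta)}{2688}.$$

By (8), the gap is at least this large with probability at least $1/4$ over the instance.

Suppose instead that $\mathbb E\,d<1/32$. Then $\mathbb E\,\bar p\ge1/4$ by (9). Since $p_i\le1$, at least $M/8$ indices satisfy $\mathbb E\,p_i\ge1/8$. Fix such an $i$, and consider the following deviation. It plays $i$ at time $0$. If its first recommendation was $0$, it bets $\pm a_1a_2$, where $a$ is its second recommendation and the sign is fixed in advance. Otherwise it bets $0$.

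An unmonitored mediator cannot distinguish this agent from an obedient one who reached $i$ by chance. So $a\sim\nu_i$ whenever the first recommendation was $0$. In the instance $(i,\theta,\sigma)$ the agent pays no fee. With the better fixed sign, it earns

$$\frac{T-1}{10}\,\Big|v_i-\frac{4\theta}3\,\mathbb E\,p_i\Big|,\qquad v_i=\mathbb E\big[(1-q)\,x_3\,\mathbb E_{\nu_i}[a_1a_2]\big].$$

The numbers $v_i$ and $\mathbb E\,p_i$ do not depend on $\theta$. For one of $\theta=\pm h$, the return is therefore at least $(T-1)h/60\ge Hh/180$. By (8), the gap is at least this large with probability at least $\frac12\cdot\frac18\cdot\frac12\cdot\frac12=\frac1{64}$. This proves property 2.

For property 3, only the last deviation needs to change. Let it play $0$ at time $0$, and bet as above if it was recommended $0$ and reaches the side state. Its record is obedient when it receives $a$, so $a\sim\nu_1$ even under monitoring. It reaches the side state with probability $1/2$, which halves the return. ∎

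### A.7 Proof of Theorem 6.1

**Properties of $\Gamma$.** The function $\Psi$ is continuous, nondecreasing and bounded by $H$, and it tends to $0$ as $\beta\to0$. So there is a unique $\beta_*$ with $\Psi(\beta_*)=H\sqrt{N\epsilon/\beta_*}$. Considering $\beta\ge\beta_*$ and $\beta\le\beta_*$ separately, and letting $\beta\to\infty$, gives

$$\Psi(\beta_*)\le\Gamma(\epsilon)\le\min\{H,\ 2\Psi(\beta_*)\}.\tag{10}$$

For $\beta\le(1+L)^{-T}$ we have $\Psi(\beta)=\Lambda\beta$. Hence $\beta_*=(H^2N\epsilon/\Lambda^2)^{1/3}$ for small $\epsilon$, which gives property 1. If $L=0$, then $\Psi(\beta)=H\min\{1,\beta\}$, which gives property 2.

For property 3, any $\beta\ge(1+L)^{-T/2}$ has $\Psi(\beta)\ge H/2$. Any smaller $\beta$ has $H\sqrt{N\epsilon/\beta}\ge H$.

**Upper bounds.** Every mediator has $\mathcal G\le2H$, and $B\le(4+LT)\sqrt H$. Corollary 5.4 then gives the monitored bound.

For $\beta\le1$, the inequality $N\ge H$ gives

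$$B\sqrt\epsilon\le4H^{3/2}\sqrt\epsilon\le4H\sqrt{N\epsilon/\beta}.$$

So Theorem 5.5 yields $\mathcal G\lesssim\Psi(\beta)+H\sqrt{N\epsilon/\beta}$. The same holds for $\beta>1$, because then $\Psi(\beta)=H$. Optimizing over $\beta$ gives $\mathcal G\lesssim\Gamma(\epsilon)$, for every $\epsilon>0$.

**Unmonitored lower bound.** Apply Lemma A.4 with

$$M=\lfloor N/2\rfloor,\qquad\beta=\min\{\beta_*,\tfrac12\},\qquad h=\min\Big\{\tfrac18,\sqrt{M\epsilon/(2\beta)}\Big\}.\tag{11}$$

The matching error is at most $\epsilon$. Since $\beta\le\beta_*$,

$$Hh\gtrsim\min\big\{H,\ H\sqrt{N\epsilon/\beta}\big\}\ge\Psi(\beta).$$

Finally, $\Psi(\beta)\ge\Gamma(\epsilon)/2$, by (10) and $\Psi(1/2)\ge H/2$.

**Monitored lower bound.** Lemma A.4 with $M=1$, $\beta=1/2$ and $h=\min\{1/8,\sqrt\epsilon\}$ gives $\mathcal G^*_{\rm mon}\gtrsim H\sqrt\epsilon$. It remains to prove $\mathcal G^*_{\rm mon}\gtrsim\min\{H,LH^{3/2}\sqrt\epsilon\}$. We use a second game, with at most six states per time step.

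At time $0$, an agent chooses a sign and irrevocably becomes either a crowd member or a bettor. A crowd member's state is the last sign it played, and it plays a new sign at every step. Let $X(\mu)$ be the mass of the crowd state $+1$ minus that of the crowd state $-1$.

A bettor has state $(b,\omega)$, where $b$ is its initial sign and $\omega=0$ at time $1$. At each step, regardless of its action, $\omega$ switches permanently to $1$ with probability $L|X(\mu_t)|/2$. These dynamics are $L$-Lipschitz.

For $\alpha\in[0,1]$, let $\pi^{\alpha}$ use no signal, send everyone to the crowd, and recommend independent signs of mean $\alpha$. Its occupancy measure at each time is a product of at most two such signs. By Lemma A.1(a), its Jensen–Shannon divergence from that of $\pi^0$ is at most $\frac12\big((1+\alpha^2)^2-1\big)\le2\alpha^2$.

Take $\pi^0$ as the recovered policy, and let the expert be $\pi^\alpha$ with $\alpha\in\{0,\bar\alpha\}$, where $\bar\alpha=\sqrt{\epsilon/(2H)}$. The matching error is at most $\epsilon$. Only bettors are paid, and at time $t\ge1$ they receive

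$$r_t=\sigma b\,(\omega-f_t^\alpha),\qquad f_t^\alpha=1-(1-L\alpha/2)^{t-1},\qquad\sigma=\pm1 .$$

Only the action at time $0$ affects an agent's return, and under the flow of $\pi^\alpha$ every such action has value zero. So $\pi^\alpha$ is an AMFCE.

Fix any mediator, and let $R$ be a bettor's expected value of $\sum_{t=1}^T\omega_t$ under its flow. For one of the two values of $\alpha$,

$$\Big|R-\sum_tf_t^\alpha\Big|\ge\frac12\sum_{t=1}^Tf_t^{\bar\alpha}\ge\frac14\sum_{j=0}^{T-1}\min\Big\{1,\frac{L\bar\alpha j}2\Big\}\gtrsim\min\big\{H,\ LH^{3/2}\sqrt\epsilon\big\}.$$

Choose $\sigma$ so that the obedient return is nonpositive. A bettor with the appropriate sign $b$ earns the left side. This deviation is a fixed action sequence, so the order $L_PT^{3/2}\sqrt\epsilon$ in (1) is also unimprovable for $\gamma=1$. ∎

### A.8 Proof of Corollary 6.2

**Upper bound.** We use the standard maximum likelihood argument, as in [14]. Suppose a profile's trajectory law has squared Hellinger distance $d^2$ from the expert's. Apply Markov's inequality to the square root of the likelihood ratio. The probability that this profile is at least as likely as the expert is at most $(1-d^2/2)^n\le e^{-nd^2/2}$.

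By a union bound, the maximum likelihood profile has $d^2\le2\log(|\Pi|/\delta)/n$ with probability at least $1-\delta$. Marginalization does not increase the Hellinger distance, so Lemma A.1(a) gives $\mathrm{JS}(\eta_t,\eta_t^E)\le d^2$ for every $t$. Assumption 5.1 thus holds with $\epsilon=2H\log(|\Pi|/\delta)/n$, and the upper bound of Appendix A.7 applies.

**Lower bound.** Use Lemma A.4 with the parameters (11) and $\epsilon=1/(4n)$. Its experts form a class of size $2M+1\le N+1$.

For an instance $I$, let $\mathbb P_I$ be the law of the data and the learner's randomness. Let $\mathbb P_0$ be this law under $\pi^0$. Let $E_I$ be the event that the output has gap at least $c\,\Gamma(\epsilon)$ under the reward of $I$, where $c$ is the constant from the unmonitored lower bound.

Every output lies in $E_I$ for a set of instances of probability at least $1/64$. So some $I$ has $\mathbb P_0(E_I)\ge1/64$. For one demonstration, the $\chi^2$ divergence of the law under $\pi^0$ from the law under $I$ is at most

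$$\frac\beta M\cdot4\cdot\frac{(h/4)^2}{1/32}=\frac{8\beta h^2}M\le\frac1n .$$

Cauchy–Schwarz gives

$$\mathbb P_0(E_I)^2\le(1+1/n)^n\,\mathbb P_I(E_I)\le e\,\mathbb P_I(E_I).$$

Thus $\mathbb P_I(E_I)\ge1/(4096e)$. The gap is nonnegative and $\Gamma(1/(4n))\ge\Gamma(1/n)/2$, so $\mathbb E\,\mathcal G\gtrsim\Gamma(1/n)$. ∎
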